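# Spectral Embedding of Logistic Random Dot Product Graphs at a Fixed Scale: Balanced Configurations and Binary Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** O'Connor, Médard and Feizi fit a logistic random dot product graph by rescaling eigenvectors of the centered adjacency matrix with a logistic regression. Their justification lets the latent positions shrink to zero. We determine which latent position laws keep this method close to maximum likelihood when the positions do not shrink. In every dimension, and for almost every choice of principal variances, the method loses order $n^2$ in log-likelihood unless the law is a mixture of binary linear codes on disjoint sets of coordinates. No reweighting of any number of eigenvectors removes the error. When only a common scale varies, the exceptions are "balanced" laws on mutually orthogonal spheres, which we list completely in the plane. On an interval of scales the exceptional laws lose only order $n$. For the planted partition model we find the exact constant.

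## 1 Introduction

Latent space models describe a network by assigning a vector to each node [2]. In the random dot product graph (RDPG), edge probabilities are inner products of these vectors, and eigenvectors of the adjacency matrix estimate them consistently [3]. A logistic link is more natural for binary data, but it destroys the low rank of the probability matrix.

O'Connor, Médard and Feizi [1] proposed to keep the eigenvectors and let a logistic regression choose their scales. They argued that this approximates maximum likelihood when the latent positions are small. The regression uses the exact likelihood, so one may hope that smallness is unnecessary. Ordinary regression encourages this hope: with Gaussian or elliptical covariates, least squares finds the correct direction under a general link, and only a scale remains to be fitted [4, 5].

For networks, partial answers are known. Spectral embedding converges to a feature map of the kernel, which is usually nonlinear [6, 7]. Recent work on the logistic RDPG finds a persistent error in centered spectral embedding and therefore uses it only as an initialization [8]. Likelihood-based estimators are consistent, and their limit theory is developed in [9, 10, 11]. In the other direction, spectral methods do recover positions that are uniform on a sphere, because the coordinates are then eigenfunctions of the kernel [12, 13]. We know of no earlier characterization of the laws for which rescaling is enough.

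In this paper we give such a characterization. We first show that a symmetry condition on the kernel separates a log-likelihood loss of order $n^2$ from a loss of order at most $n$. We then solve this condition. If the principal variances are free parameters, the solutions are built from binary linear codes. If only a common scale is free, they are relatives of Leech's balanced configurations [14, 15]. For block models with algebraic parameters and edge probabilities below $1/2$, the condition at a single scale already forces balance.

## 2 Logistic Random Dot Product Graphs at a Fixed Scale

In this section we define the model and develop the results through a sequence of lemmas. Proofs are in Section 5.

### 2.1 Definitions

Let $F$ be a compactly supported law on $\mathbb R^d$ with mean zero and invertible covariance $\Sigma$. Throughout, $Y,Y'$ are independent with law $F$, and $l(s)=1/(1+e^{-s})$. The law $F$ and the offset $\mu$ stay fixed as $n\to\infty$.

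**Definition 1 (Logistic RDPG).** Draw the rows $v_1,\dots,v_n$ of $V$ independently from $F$. Given $V$, the edges $A_{ij}$, $i<j$, are independent with means $P_{ij}=l(v_i\cdot v_j-\mu)$. The log-likelihood and its maximum are
$$\ell(X)=\sum_{i<j}\Big[A_{ij}(X_{ij}-\mu)-\log\big(1+e^{X_{ij}-\mu}\big)\Big],\qquad \ell^*=\sup_{U\in\mathbb R^{n\times d}}\ell(UU^T).$$

**Definition 2 (Deficit).** Let $\hat p$ be the edge density and $B=A-\hat p\mathbf 1\mathbf 1^T$. Let $e_1,\dots,e_d$ be the top unit eigenvectors of $B$. The algorithm of [1] maximizes $\ell$ over nonnegative combinations of the matrices $e_ae_a^T$. Its *deficit* is
$$\mathcal D_n=\ell^*-\sup_{\lambda\ge0}\ell\Big(\sum_{a\le d}\lambda_ae_ae_a^T\Big).$$
Both optimizations use the true $\mu$, so the deficit measures only the cost of using eigenvectors.

For a bounded Borel function $g$, put $\varphi_g(x)=\mathbb E[g(x\cdot Y)Y]$ and consider the condition
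$$\varphi_g(x)\cdot x'=\varphi_g(x')\cdot x\qquad\text{for all }x,x'\in\operatorname{supp}F.\tag{1}$$
The support spans $\mathbb R^d$, so (1) holds exactly when $\varphi_g(x)=M_gx$ on the support for a symmetric matrix $M_g$. In that case $M_g\Sigma=\mathbb E[g(Y\cdot Y')YY'^T]$ is symmetric, so $M_g$ commutes with $\Sigma$.

**Definition 3 (Aligned and balanced laws).** Let $\bar p=\mathbb E\,l(Y\cdot Y'-\mu)$. The law $F$ is *aligned* if (1) holds for $g(s)=l(s-\mu)-\bar p$. For this $g$ we write $\varphi$ and $M$ without a subscript. The law is *balanced* if (1) holds for every $g$.

Leech's condition for a finite set on a sphere is that $\varphi_g(x)$ is parallel to $x$. Ours asks instead that it be a symmetric linear function of $x$.

Let $T$ be the operator on $L^2(F)$ with kernel $l(x\cdot y-\mu)-\bar p$. If $F$ is aligned, then $T$ acts on linear functions as $M$.

**Definition 4 (Leading laws).** An aligned law is *leading* if:

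- every eigenvalue of $M$ is positive and exceeds every eigenvalue of $T$ on the orthogonal complement of the linear functions;
- $\Sigma$ is scalar on each eigenspace of $M$.

### 2.2 The Likelihood Deficit

We first control the maximum likelihood, with no constraint on the size of the fitted positions $u_i$.

**Lemma 1.** On events of probability tending to one, the following hold.

(i) Any sequence $U$ with $\ell(UU^T)\ge\ell(VV^T)-o(n^2)$ satisfies $\sum_i|u_i-v_i|=o(n)$ after an orthogonal transformation.

(ii) The supremum $\ell^*$ is attained. Every maximizer satisfies $\max_i|u_i-v_i|=o(1)$ after an orthogonal transformation.

The maximum then has the value suggested by Wilks' theorem.

**Lemma 2.** $\ell^*=\ell(VV^T)+nd/2+o_P(n)$.

Let $p_0$ be the smallest probability of an edge or a non-edge over the support, and define
$$\omega(x,x')=\varphi(x)\cdot x'-\varphi(x')\cdot x,\qquad H(x)=\mathbb E[l'(x\cdot Y-\mu)YY^T].$$
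The law $F$ is aligned exactly when $\mathbb E|\omega(Y,Y')|=0$.

**Theorem 1.**

(a) Suppose $F$ is not aligned. There is $c>0$ such that $\mathcal D_n\ge cn^2$ with high probability, even if the algorithm may choose any $d$ eigenvectors of $B$. Moreover, simultaneously for all symmetric $X$ commuting with $B$,
$$\frac1{n^2}\sum_{i\ne j}|X_{ij}-v_i\cdot v_j|\ \ge\ \frac{p_0}{2}\,\mathbb E|\omega(Y,Y')|-o_P(1).\tag{2}$$

(b) Suppose $F$ is leading. Then $\mathcal D_n=O_P(n)$ and $\mathcal D_n/n\ge\kappa-o_P(1)$, where
$$\kappa=\tfrac12\,\mathbb E\big\|I-M^{-1/2}H(Y)M^{-1/2}\big\|_F^2.$$

(c) If in addition $l(x\cdot y-\mu)-\bar p$ is proportional to $x\cdot y$ on the support, then $\mathcal D_n/n\to\kappa$ in probability.

The bound (2) covers every real weighting of all $n$ eigenvectors, including weights chosen with knowledge of $V$.

### 2.3 Classification of Latent Position Laws

It remains to find the aligned laws. Let $F_t$ be the law of $\sqrt t\,Y$. We call $t$ the *scale*.

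**Lemma 3.**

(i) The support of an aligned law has Lebesgue measure zero.

(ii) Let $\mu\ne0$. If the scales at which $F_t$ is aligned have an accumulation point in $[0,\infty)$, then $F$ is balanced.

(iii) Let $F$ have finitely many atoms. Suppose that their coordinates, their masses and $\mu$ are algebraic numbers, and that all edge probabilities are below $1/2$. If $F$ is aligned, then it is balanced.

By (i), every law with a density has a quadratic deficit at every scale. Elliptical symmetry does not help. Balanced laws behave differently.

**Lemma 4.** If $F$ is balanced, then for all sufficiently small $t>0$ the law $F_t$ is leading and has $\kappa>0$.

An *orthogonal mixture* is a mixture of laws carried by mutually orthogonal subspaces, together with a possible atom at the origin.

**Theorem 2 (One common scale).** Let $\mu\neq0$.

(a) If $F$ is not balanced, then Theorem 1(a) applies to $F_t$ for all but finitely many $t$ in each bounded interval. If $F$ is balanced, then $\mathcal D_n=\Theta_P(n)$ at every sufficiently small fixed scale.

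(b) The balanced laws are the orthogonal mixtures of balanced laws supported on real algebraic subsets of spheres centered at the origin. Each piece can be taken to be either atomless or uniform on a finite set. A piece whose support is a whole sphere is uniform.

(c) Apart from an atom at the origin, the balanced laws in the plane are exactly:

- a mixture of two orthogonal symmetric pairs of points;
- the uniform law on a circle;
- the uniform law on the vertices of a regular polygon or of a rectangle;
- the uniform law on the vertices of a regular octagon with two opposite vertices removed.

The regression step fits a separate scale on each principal axis. If the model is given the same freedom, we obtain a complete answer in every dimension.

Let $F$ have covariance $I$. For $\sigma\in(0,\infty)^d$, let $F^\sigma$ be the law of $(\sqrt{\sigma_1}Y_1,\dots,\sqrt{\sigma_d}Y_d)$. Every law in Section 2.1 has this form after a rotation. We regard a binary linear code as a subgroup of $\{\pm1\}^J$ under the coordinatewise product $\circ$.

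**Definition 5 (Code mixture).** Partition $\{1,\dots,d\}$ into sets $J$. For each $J$ choose a mass $\pi_J>0$ and a coset of a linear code in $\{\pm1\}^J$ whose dual has no word of weight one or two. A *code mixture* spreads mass $\pi_J$ uniformly over $\pi_J^{-1/2}$ times this coset, with all other coordinates zero. The remaining mass lies at the origin.

**Theorem 3 (Free principal variances).** Let $\mu\ne0$ and let $F$ have covariance $I$.

(a) If $F$ is not a code mixture, then for Lebesgue-almost every $\sigma$ the law $F^\sigma$ is not aligned. Hence $\mathcal D_n\ge cn^2$ with high probability, and every reweighting of eigenvectors is inconsistent.

(b) If $F$ is a code mixture, then $F^\sigma$ is balanced for every $\sigma$. Hence $\mathcal D_n=\Theta_P(n)$ for $F^{t\sigma}$ whenever the fixed scale $t$ is small enough.

**Remark 1.** When $\mu=0$, the link minus $1/2$ is odd, so alignment depends only on the symmetrization of $F$ under $x\mapsto-x$. Theorems 2(a) and 3 then hold with balance and the code condition applied to the symmetrization.

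The mean-zero assumption also loses little, since Theorem 1(a) does not use it. If $F$ has mean $m\ne0$, the lowest-order term of $\omega$ in $t$ is a nonzero multiple of $m\cdot(x-x')$. Alignment therefore fails at small scales unless $m\cdot x$ is constant on the support. In that case $m$ can be absorbed into $\mu$.

**Remark 2.** Theorem 1 of [1] asserts that the likelihood ratio $e^{-\mathcal D_n}$ is close to one, uniformly in $n$, when the maximum likelihood positions are small and none is much longer than average. By Lemma 1(ii), these hypotheses hold for $F_t$ when $t$ is small. By Theorem 2, the ratio is then $e^{-\Omega(n)}$, so the assertion cannot hold uniformly in $n$. The argument in [1] passes from the quotient of two optimal values to their difference, but those values grow with $n$.

## 3 Performance over Specific Network Models

**Planted partitions.** Take $k$ equally likely communities, with edge probability $p$ within communities and $q<p$ between them. The positions form a regular simplex in dimension $k-1$, and Theorem 1(c) applies for all $0<q<p<1$.

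Put $L=\operatorname{logit}p-\operatorname{logit}q$, $w_p=p(1-p)$ and $w_q=q(1-q)$. Then
$$\Sigma=\frac Lk I,\qquad M=\frac{p-q}{k}I,\qquad H(x)=w_q\Sigma+\frac{w_p-w_q}{k}xx^T.$$
Therefore
$$\frac{\mathcal D_n}{n}\to\frac12\Big(1-\frac{L\,((k-1)w_p+w_q)}{k(p-q)}\Big)^2+\frac{k-2}{2}\Big(1-\frac{Lw_q}{p-q}\Big)^2 .$$

For $k\ge3$ the limit is always positive. A zero would force $q=1-p$, and then $Lw_q/(p-q)=(L/2)/\sinh(L/2)<1$. For $k=2$ the deficit is $o_P(n)$ exactly when
$$\frac{L(w_p+w_q)}{2(p-q)}=1.$$
Solutions exist for every $L>0$. The left side is below one at $q=1-p$, and it tends to $(L/2)\coth(L/2)>1$ as $q\to0$ with $L$ fixed.

**Spheres.** The uniform law on a sphere, $d\ge2$, is leading at every scale and offset. By the Funk–Hecke formula and an integration by parts, the eigenvalue of $T$ on harmonics of degree $k\ge1$ is a positive constant times
$$\int_{-1}^1 l'(ts-\mu)(1-s^2)^{(d-1)/2}Q_{k-1}(s)\,ds.$$
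Here $Q_j$ is the Gegenbauer polynomial for dimension $d+2$ with $Q_j(1)=1$. Since $Q_0=1$ and $|Q_j|\le1$, degree one is strictly the largest. So the deficit is $O_P(n)$ however large the radius is.

**Systems of lines.** Let $F$ be uniform on unit vectors $\pm x_1,\dots,\pm x_m$ with $|x_i\cdot x_j|\in\{0,s\}$ for $i\ne j$, where $0<s<1$. For even $g$ we have $\varphi_g=0$. For odd $g$ we have $g(x_i\cdot x_j)=a\,x_i\cdot x_j+b\,\delta_{ij}$ for some $a,b$, so $M_g=a\Sigma+(b/m)I$. Thus $F$ is balanced.

Every graph gives such a system: take as Gram matrix the identity plus a small multiple of its adjacency matrix. Balanced laws in high dimension are therefore at least as varied as graphs. The six-point law in Theorem 2(c) comes from a path on three vertices with $s=1/\sqrt2$.

**Isolated coincidences.** The exceptional scales in Theorem 2(a) can occur. Let $F$ be the mean-zero law on $\{a,-b\}$, with $a,b>0$ and $a\ne b$. It is not balanced, and $F_t$ is aligned exactly when the two blocks have equal expected degree. The normalized degrees differ by $\frac12l''(-\mu)t^2(a^2-b^2)\mathbb EY^2+O(t^3)$. For small $t$ this changes sign between $\mu=-1$ and $\mu=1$.

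## 4 Discussion

We have identified the latent geometries for which the method of [1] extends to positions of fixed size. The logistic link has no special role in the answer. For $\mu\neq0$, if it keeps the principal axes as eigenfunctions on an interval of scales, then every link preserves the linear functions and commutes with their covariance. For a law that is not aligned, an estimator must change the eigenvectors themselves, as likelihood refinement does [8, 9].

Our results concern dense graphs with a known offset. We have not determined the deficit for aligned laws that are not leading, or listed the balanced laws in dimension three.

## 5 Proofs

Constants $c,C>0$ depend only on $F$ and $\mu$. Let $N=A-P$ with zero diagonal, and let $w_{ij}=P_{ij}(1-P_{ij})$. Writing $\Delta=X-VV^T$, define the gain
$$G(X)=\ell(X)-\ell(VV^T)=\sum_{i<j}G_{ij}(\Delta_{ij}),\qquad G_{ij}(s)=N_{ij}s-b_{ij}(s).$$
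Here $b_{ij}(s)$ is a Bernoulli Kullback–Leibler divergence. Each $G_{ij}$ is concave, 1-Lipschitz and at most $C$. Also $b_{ij}(s)\ge c\min(|s|,s^2)$, and $b_{ij}(s)=\frac12w_{ij}s^2(1+O(s))$ near zero.

Standard concentration bounds give, with high probability,
$$\|N\|\le C\sqrt n,\qquad \max_i|(NV)_i|\le\sqrt n\log n .$$
We work on these events. We may also assume that $\hat p\to\bar p$ and that the empirical law of the $v_i$ converges weakly to $F$.

If $X$ has rank at most $d$ and all entries of $\Delta$ are $o(1)$, these facts give
$$G(X)\le C\sqrt n\,\|\Delta\|_F-c\|\Delta\|_F^2+o(n).\tag{3}$$

### Proof of Lemma 1

*Step 1: most inner products are nearly correct.* We use the usual Hellinger argument. Put $Q_{ij}=l(u_i\cdot u_j-\mu)$. From $\log z\le2(\sqrt z-1)$ we get
$$G_{ij}(\Delta_{ij})\le-c\min(\Delta_{ij}^2,1)+2N_{ij}\bigg(\sqrt{\frac{Q_{ij}}{P_{ij}}}-\sqrt{\frac{1-Q_{ij}}{1-P_{ij}}}\bigg).$$

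Warren's theorem [16] bounds the number of sign patterns of $m$ quadratic polynomials in $k\le m$ variables by $(Cm)^k$. Hence there are $e^{O(n\log n)}$ sets of the form $\{i<j:u_i\cdot u_j>s\}$.

By Hoeffding's inequality, the sums of $N_{ij}/\sqrt{P_{ij}}$ and of $N_{ij}/\sqrt{1-P_{ij}}$ over all these sets and their complements are $O(n^{3/2}\log n)$ with high probability. Write $\sqrt{Q_{ij}}$ and $\sqrt{1-Q_{ij}}$ as integrals of indicators of their level sets. This gives, uniformly in $U$,
$$G(UU^T)\le-c\sum_{i<j}\min(\Delta_{ij}^2,1)+O(n^{3/2}\log n).$$
The rest of the proof is deterministic. Under the hypothesis of (i), all but $o(n^2)$ pairs satisfy $|\Delta_{ij}|\le\delta_n$ for some $\delta_n\to0$. Call these pairs good.

*Step 2: most positions are nearly correct.* A positive fraction of the $d$-tuples $J$ of nodes have $|\det V_J|\ge c$. Choose such a tuple $J_0$ for which the set $\mathcal G$ of nodes forming good pairs with all of $J_0$ has size $n-o(n)$. With $O=V_{J_0}^{-1}U_{J_0}$, we have $Ou_j=v_j+o(1)$ uniformly on $\mathcal G$.

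Choose two more such tuples $J_1,J_2$ inside $\mathcal G$, with every pair between them good. The relation $U_{J_1}O^T=V_{J_1}+o(1)$ shows that $O$ is invertible. The relation $U_{J_1}U_{J_2}^T=V_{J_1}V_{J_2}^T+o(1)$ then gives $(OO^T)^{-1}=I+o(1)$. So after an orthogonal transformation, $u_j=v_j+o(1)$ uniformly on $\mathcal G$.

*Step 3: the remaining nodes.* For $i\notin\mathcal G$, consider the concave function
$$f_i(u)=\sum_{j\in\mathcal G}G_{ij}(u\cdot u_j-v_i\cdot v_j).$$
On the ball $|u-v_i|\le1$, it differs by $o(n)$ from
$$\sum_{j\ne i}G_{ij}\big((u-v_i)\cdot v_j\big)\le\sqrt n\log n-cn|u-v_i|^2.$$
In particular $f_i(v_i)=o(n)$. Concavity gives, for all $u$ and uniformly in $i$,
$$f_i(u)\le-cn\min\big(|u-v_i|,|u-v_i|^2\big)+o(n).\tag{4}$$
Pairs with both ends in $\mathcal G$, or both ends outside it, contribute at most $o(n^2)$ to the gain. Summing (4) over $i\notin\mathcal G$ proves (i).

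For (ii), restrict to $G(UU^T)\ge0$, where all the errors above are uniform in $U$. Let $\varepsilon_n\to0$ slowly, and reset to $v_i$ every row with $|u_i-v_i|>\varepsilon_n$. These rows lie outside $\mathcal G$. Each gains at least $cn\varepsilon_n^2-o(n)$ by (4), and loses at most $C$ on each of its $o(n)$ other pairs. So resetting strictly increases the likelihood if any row is reset. The supremum may therefore be taken over the compact set $\max_i|u_i-v_i|\le\varepsilon_n$, and (ii) follows. ∎

### Proof of Lemma 2

For $Z\in\mathbb R^{n\times d}$, put $L(Z)=ZV^T+VZ^T$ and
$$q(Z)=\sum_{i<j}\Big[N_{ij}L(Z)_{ij}-\tfrac12w_{ij}L(Z)_{ij}^2\Big].$$
If $\|Z\|_F=O_P(1)$ and $\max_i|z_i|=o_P(1)$, then Taylor expansion and the bound on $\|N\|$ give
$$G\big((V+Z)(V+Z)^T\big)=q(Z)+o_P(n).\tag{5}$$

*Lower bound.* Let $\Gamma$ be a continuous function with symmetric matrix values. Let $Z_\Gamma$ have rows $z_i=\Gamma(v_i)(NV)_i/n$, so that (5) applies. Expanding,
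$$q(Z_\Gamma)=\sum_i(NV)_i\cdot z_i-\frac12\sum_{i\ne j}w_{ij}(z_i\cdot v_j)^2-\frac12\sum_{i\ne j}w_{ij}(z_i\cdot v_j)(v_i\cdot z_j).$$
Given $V$, the vector $(NV)_i/\sqrt n$ has covariance $H(v_i)+o(1)$ and bounded fourth moments. Two such vectors share only one edge variable. Chebyshev's inequality therefore replaces the first two sums by their means, up to $o_P(n)$.

The third sum is $o_P(n)$. To see this, approximate $l'(x\cdot y-\mu)$ within $\varepsilon$ by a finite sum of products $f(x)h(y)$. The error is $O_P(\varepsilon n)$. Each product contributes $O_P(1)$, because $\sum_if(v_i)z_iv_i^T$ is linear in $N$ with coefficients $O(1/n)$. Hence
$$q(Z_\Gamma)=n\,\mathbb E\operatorname{tr}\Big[\Gamma(Y)H(Y)-\tfrac12\big(\Gamma(Y)H(Y)\big)^2\Big]+o_P(n).\tag{6}$$
Taking $\Gamma=H^{-1}$ gives a gain of $nd/2+o_P(n)$.

*Upper bound.* Let $U$ be a maximizer. Lemma 1(ii) and (3) give $\|\Delta\|_F=O(\sqrt n)$. Let $\Pi^\perp$ project onto the orthogonal complement of the columns of $V$. We have $\Pi^\perp\Delta=\Pi^\perp UU^T$, and the singular values of $U$ are at least $c\sqrt n$. So $\|\Pi^\perp U\|_F=O(1)$.

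For some $Z$ we can write $\Delta=L(Z)+\Pi^\perp UU^T\Pi^\perp$, and the last term has bounded trace. Thus $G(UU^T)\le\max_Zq(Z)+o(n)$.

This maximum is half the squared length of the projection of $(N_{ij}/\sqrt{w_{ij}})_{i<j}$ onto a subspace of dimension at most $nd$ determined by $V$. The coordinates are conditionally independent, bounded and standardized. So the maximum is at most $nd/2+O_P(\sqrt n)$. ∎

### Proof of Theorem 1

**(a)** Uniformly in $i$, we have $(BV)_i/n=\varphi(v_i)+o(1)$.

Suppose that, along a subsequence of the events in Lemma 1, some $U$ whose columns are multiples of eigenvectors of $B$ has gain at least $-o(n^2)$. After the orthogonal transformation in Lemma 1(i), we have $BU=nUM_n$ with $M_n$ symmetric and $\|M_n\|\le1$. Since $|B_{ij}|\le1$ and $\sum_i|u_i-v_i|=o(n)$, it follows that
$$\frac1n\sum_i|\varphi(v_i)-M_nv_i|\to0.$$
Any limit point $M$ of $M_n$ satisfies $\varphi(x)=Mx$ on the support, so $F$ is aligned. This contradiction, together with $\ell^*\ge\ell(VV^T)$, proves the first claim.

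For (2), write $X-VV^T=D+\Delta^\circ$, where $D$ is diagonal and $\Delta^\circ$ has zero diagonal. The equation $BX=XB$ gives
$$-(B\Delta^\circ-\Delta^\circ B)_{ij}=n\,\omega(v_i,v_j)+B_{ij}(D_{jj}-D_{ii})+o(n).\tag{7}$$

Fix an ordering of the nodes. Call a pair with $i$ before $j$ favorable if $(2A_{ij}-1)\,\omega(v_i,v_j)\ge0$. Given $V$, pairs are favorable independently, each with probability at least $p_0$. By Hoeffding's inequality and a union bound, with high probability all $n!$ orderings satisfy
$$\sum_{\text{favorable}}|\omega(v_i,v_j)|\ge\tfrac12p_0n^2\,\mathbb E|\omega(Y,Y')|-o(n^2).$$

Choose an ordering along which $D_{ii}$ is nondecreasing. On favorable pairs, the first two terms on the right of (7) cannot have opposite signs. The absolute entries of the left side therefore sum to at least $p_0n^3\,\mathbb E|\omega(Y,Y')|-o(n^3)$. They sum to at most $2n\sum_{i,j}|\Delta^\circ_{ij}|$. This proves (2).

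**(b)** *Step 1: the top eigenspace.* Let $K_{ij}=l(v_i\cdot v_j-\mu)-\bar p$, including the diagonal. Since $\hat p-\bar p=O_P(n^{-1/2})$, we have $\|B-K\|=O_P(\sqrt n)$.

Put $S=KV-nVM$ and $R=BV-nVM$. Because $\mathbf 1^TV=O_P(\sqrt n)$, the rows of $R-NV-S$ are uniformly $O_P(1)$. Given $v_i$, alignment makes row $i$ of $S$ a sum of independent bounded centered vectors, apart from one bounded term. Thus $S$ and $R$ have Frobenius norm $O_P(n)$, and their rows are uniformly $O_P(\sqrt n\log n)$.

The ordered eigenvalues of $K/n$ converge to those of $T$, padded with zeros [17]. The same holds for $B/n$. Let $E=(e_1,\dots,e_d)$, write $BE=E\Theta$, and set
$$\Pi=EE^T,\qquad U_0=\Pi V=V+Z.$$
Applying $I-\Pi$ to the definition of $R$ gives
$$nZM=BZ+(I-\Pi)R.\tag{8}$$

Since $F$ is leading, the spectrum of $nM$ is separated by $cn$ from that of $B$ on the range of $I-\Pi$. So (8) gives $\|Z\|_F=O_P(1)$. The rows of $E=BE\Theta^{-1}$ have norm $O_P(n^{-1/2})$. Reading (8) row by row then gives $\max_i|z_i|=o_P(1)$.

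Let $\mathcal L$ be spanned by the columns of $V$ and $S$ and by the eigenvectors of $K$ whose eigenvalues exceed $n^{3/4}$ in absolute value. This space depends only on $V$. Its dimension is $O(\sqrt n)$, because $\|K\|_F\le n$. The columns of $BZ/n$ and $\Pi R/n$ lie within $o_P(1)$ of $\mathcal L$. Hence (8) yields
$$Z=Z_{M^{-1}}+Z'+o_P(1)\tag{9}$$
in Frobenius norm, where $Z'$ has columns in $\mathcal L$ and $\|Z'\|_F=O_P(1)$.

*Step 2: the regression.* Let $Q=E^TV/\sqrt n$. Up to errors $O_P(n^{-1/2})$, we have $(\Theta/n)Q=QM$ and $Q^TQ=\Sigma$. The leading property gives $\Sigma=f(M)$ for a polynomial $f$. To the same accuracy,
$$QQ^TQ=Qf(M)=f(\Theta/n)Q.$$
Since $Q^{-1}=O_P(1)$, the matrix $QQ^T$ is diagonal up to $O_P(n^{-1/2})$.

Every matrix available to the regression has the form $U_0WU_0^T$ with $W\succeq0$. Note that $U_0U_0^T=nEQQ^TE^T$. Deleting the off-diagonal part of $QQ^T$ gives an available matrix with $W_0=I+O_P(n^{-1/2})$. By (5), its gain is at least $-O_P(n)$. Lemma 2 now gives $\mathcal D_n=O_P(n)$.

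On the sphere $\|W-I\|_F=\tau/\sqrt n$, the bound (3) is below the gain at $W_0$ with probability as close to one as desired, once $\tau$ is large. The gain is concave in $W$. So the regression optimum exists and has $W=I+O_P(n^{-1/2})$. Consequently $U_0W^{1/2}-V$ also has the form (9), with a different $Z'$, and it satisfies the conditions of (5).

*Step 3: the value of the gain.* By concavity,
$$q(Z_{M^{-1}}+Z')\le q(Z_{M^{-1}})+\sum_{i<j}\big[N_{ij}-w_{ij}L(Z_{M^{-1}})_{ij}\big]L(Z')_{ij}.$$
Given $V$, the bracket is a linear function of $N$ with bounded operator norm. For fixed $Z'$, the last sum therefore has mean zero and variance $O(n\|Z'\|_F^2)$. Summing variances over an orthonormal basis shows that its supremum over unit $Z'$ with columns in $\mathcal L$ is $O_P(n^{3/4})$.

The $o_P(1)$ term in (9) changes $q$ by $o_P(n)$. By (5) and (6), the regression gains at most
$$n\,\mathbb E\operatorname{tr}\Big[M^{-1}H(Y)-\tfrac12\big(M^{-1}H(Y)\big)^2\Big]+o_P(n)=n\Big(\frac d2-\kappa\Big)+o_P(n).$$
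Lemma 2 completes the proof of (b).

**(c)** Here $K=\alpha VV^T$ with $\alpha>0$, and $\hat p-\bar p=O_P(1/n)$. So $B=\alpha VV^T+N+O_P(1)$ in operator norm, and $\mathcal L$ is the column space of $V$.

We have $V^TNV=O_P(n)$. Hence $V^TZ=-Z^TZ$ and $V^TZ_{M^{-1}}$ are both $O_P(1)$. This forces $Z'=o_P(1)$ in (9).

Also $U_0^TNU_0=O_P(n)$, so $\|\Pi N\Pi\|=O_P(1)$. The available matrix $\Pi B\Pi/\alpha$ thus differs from $U_0U_0^T$ by a matrix of rank at most $d$ and norm $O_P(1)$. Its gain is therefore $q(Z_{M^{-1}})+o_P(n)$, which matches the upper bound in (b). ∎

### Proof of Lemma 3

(i) The map $x\mapsto\varphi(x)-Mx$ is real analytic on $\mathbb R^d$. It is not identically zero, because $\varphi$ is bounded and has the positive definite derivative $H$. Its zero set is therefore null, and it contains the support.

For the other two parts, fix $x,x'$ in the support. Define a compactly supported signed measure $\nu$ on $\mathbb R$ by
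$$\int g\,d\nu=\varphi_g(x)\cdot x'-\varphi_g(x')\cdot x.$$
It has total mass zero, and we must show that $\nu=0$.

(ii) The analytic function $t\mapsto\int l(ts-\mu)\,d\nu(s)$ vanishes at each aligned scale, hence everywhere. Write $l(z-\mu)=\sum_k a_kz^k$ near zero. Then $\int s^kd\nu=0$ whenever $a_k\ne0$.

The poles of $l(z-\mu)$ nearest the origin are $\mu\pm i\pi=\rho e^{\pm i\beta}$, each with residue one. So
$$a_k=-2\rho^{-k-1}\big(\cos((k+1)\beta)+o(1)\big).$$
For $\mu\neq0$,
$$|\cos((k+1)\beta)|+|\cos((k+3)\beta)|\ge|\sin2\beta|>0.$$
Thus $a_k\ne0$ for a positive proportion of the even integers and of the odd integers.

Müntz's theorem [18] says that $1$ and the powers $s^k$, $k\in\mathcal K$, span a dense subspace of $C[0,b]$ whenever $\sum_{k\in\mathcal K}1/k=\infty$. Applying it separately to even and odd functions gives $\nu=0$.

For Remark 1, note that $\nu$ is odd when $F$ is symmetric, and that every odd $a_k$ is nonzero when $\mu=0$.

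(iii) Alignment gives
$$\sum_i\frac{c_i}{1+e^{u_i}}=0,$$
where $\nu$ has mass $c_i$ at the point $\mu-u_i$. All these numbers are algebraic, and the $u_i$ are positive and distinct.

By the Lindemann–Weierstrass theorem [19], exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. After clearing denominators and collecting equal exponents, every coefficient must therefore vanish. The identity then remains true with every $u_i$ replaced by $\tau u_i$, for any real $\tau$. Letting $\tau\to\infty$ shows that the $c_i$ vanish one at a time, in increasing order of $u_i$. ∎

### Proof of Lemma 4

At scale $t$, the kernel of $T$ is $t\,l'(-\mu)\,x\cdot y+O(t^2)$ on $\operatorname{supp}F$. So $M=t\,l'(-\mu)\Sigma+O(t^2)$, while $T$ has norm $O(t^2)$ on the complement of the linear functions. Since $M$ commutes with $\Sigma$, each eigenspace of $M$ lies in one eigenspace of $\Sigma$ for small $t$. Thus $F_t$ is leading.

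If $\kappa=0$, then $x^TH(x)x=x^TMx$ on the support of $F_t$. Averaging, with $s=t\,Y\cdot Y'$, gives
$$0=\mathbb E\big[s^2l'(s-\mu)-s\,l(s-\mu)\big]=\sum_k(k-1)a_kt^{k+1}\,\mathbb E(Y\cdot Y')^{k+1}.$$
The odd part of $l(z-\mu)$ is bounded and nonzero, so $a_k\ne0$ for some odd $k\ge3$. The corresponding moment is positive. The series is therefore not identically zero, and it has no zero for small $t>0$. ∎

### Proof of Theorem 2

Part (a) follows from Lemmas 3 and 4 and Theorem 1.

**(b)** In an orthogonal mixture with mean zero, each piece has mean zero. Condition (1) then holds for the mixture exactly when it holds for each piece.

Let $F$ be balanced, and let $r$ be the largest norm on its support. Take $g=\mathbf 1_{(r^2-\varepsilon,\infty)}$ and put $c_\varepsilon(x)=\mathbb E\,g(x\cdot Y)$. If $x$ is a support point of norm $r$, then $c_\varepsilon(x)>0$ and
$$\varphi_g(x)=c_\varepsilon(x)\big(x+O(\sqrt\varepsilon)\big).\tag{10}$$
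If $x'$ is a support point of smaller norm, then $\varphi_g(x')=0$ for small $\varepsilon$. Condition (1) now forces $x\cdot x'=0$.

So the points of largest norm are orthogonal to all the others. By induction on the dimension, $F$ is an orthogonal mixture of balanced laws on spheres. Split each of these further into the connected components of the relation $x\cdot x'\ne0$. From now on, let $F$ be one such piece, regarded in its own span, with radius $r$.

*The support is algebraic.* Consider the points $x'$ of norm $r$ that satisfy the identity in (1) for every polynomial $g$ and every support point $x$. They form a real algebraic set containing the support. For such an $x'$, the identity extends to all bounded Borel $g$, because moments determine compactly supported signed measures.

If $x'$ were outside the support, then $\varphi_g(x')=0$ for the indicator above and small $\varepsilon$. By (10), $x'$ would be orthogonal to the whole support, which is impossible. So the support equals this algebraic set.

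*Uniformity.* If $x,x'$ are support points with $x\cdot x'\ne0$, then (1) and (10) give $c_\varepsilon(x)/c_\varepsilon(x')\to1$. Hence $F(\{x\})=F(\{x'\})$, and the piece is atomless or uniform on a finite set.

If the support is a whole sphere, the ratio tends to one uniformly in $x,x'$. Smoothing $F$ over small spherical caps then gives densities that tend uniformly to one. So $F$ is uniform.

**(c)** A one-dimensional piece is a symmetric pair of points. An algebraic subset of a circle is either finite or the whole circle. It remains to treat the uniform law on a finite spanning subset $\mathcal S$ of the unit circle, with mean zero.

Let $\alpha\le2\pi/3$ be the least angle between points of $\mathcal S$, and put $s=\cos\alpha$. Call points at angle $\alpha$ neighbors. By balance, the sum of the neighbors of $z$ is $M_0z$ for a symmetric matrix $M_0$. In particular $z^TM_0z=s\deg(z)$, where $\deg(z)\le2$ counts the neighbors. There are three cases.

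1. *Some chain of neighbors closes up.* It is a regular polygon, and it leaves no room for other points.

2. *Some $x$ of degree two has a neighbor $y$ of degree one.* Then $M_0x=2sx$ and $M_0y=x$. Symmetry gives $2s^2=1$, so $\alpha=\pi/4$ and $M_0=\sqrt2\,xx^T$. Every $z\in\mathcal S$ has $(z\cdot x)^2=\deg(z)/2$, so $\mathcal S$ lies in the regular octagon through $x$. A point orthogonal to $x$ would have degree zero while adjoining a neighbor of $x$, so both such points are absent. Mean zero forces the other six to be present.

3. *All degrees are at most one.* For neighbors $x,y$, the matrix $M_0$ is the reflection exchanging them. It is invertible, so every point has degree one and satisfies $z^TM_0z=s$. The unit solutions are $\pm x,\pm y$. Mean zero forces all four to be present, giving a rectangle.

Conversely, symmetric pairs, circles and regular polygons are balanced by their reflection and rotation symmetries. Rectangles and the six-point set are systems of lines as in Section 3. ∎

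### Proof of Theorem 3

**(a)** Suppose $F^\sigma$ is aligned for a set of $\sigma$ of positive measure. For each $x,x'\in\operatorname{supp}F$, the alignment identity is real analytic in $\sigma$. It therefore holds for all $\sigma$. By Lemma 3(ii), every $F^\sigma$ is balanced.

Let $\sigma$ have distinct coordinates. The matrices $M_g$ of $F^\sigma$ commute with $\operatorname{diag}(\sigma)$, so they are diagonal. Taking $g=\exp$ on the relevant bounded interval gives numbers $m_b(\sigma)$ such that
$$\mathbb E\big[e^{\sigma\cdot(x\circ Y)}Y_b\big]=m_b(\sigma)\,x_b\qquad(x\in\operatorname{supp}F,\ 1\le b\le d).$$
When $x_b\ne0$, divide by $x_b$ and differentiate in $\sigma_b$. This shows that $\mathbb E[e^{\sigma\cdot(x\circ Y)}Y_b^2]$ does not depend on $x$. Uniqueness of Laplace transforms yields the following property.

> $(\ast)$ If $Y$ is drawn from the probability measure $y_b^2\,dF(y)$, then $x\circ Y$ has the same law for all support points $x$ with $x_b\ne0$.

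The second moment of coordinate $b$ in $(\ast)$ is $x_b^2\int y_b^4\,dF$. So $|x_b|$ takes only one nonzero value. This holds for every $b$, and hence the support is finite.

Suppose some support point $y$ has $y_ay_b\ne0$. Taking $x=y$ in $(\ast)$ shows that coordinate $a$ is nonzero with positive probability. Hence every support point with $x_b\ne0$ has $x_a\ne0$, and the same holds with $a$ and $b$ exchanged.

The coordinates therefore split into classes $J$ such that every nonzero support point is nonzero on exactly one whole class. Let $\pi_J$ be the mass of the points belonging to $J$. Unit variance gives $|x_b|=\pi_J^{-1/2}$ at those points, for all $b\in J$.

Rescale these points to a subset of $\{\pm1\}^J$. For $b\in J$, the measure $y_b^2\,dF$ is $F$ conditioned on this subset. Let $\nu$ be the common law in $(\ast)$. It is invariant under multiplication by $x\circ x'$ for any two points $x,x'$ of the subset. Every point of $\operatorname{supp}\nu$ is such a product. So $\operatorname{supp}\nu$ is a subgroup, and $\nu$ is uniform on it.

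The conditional law of $F$ is thus uniform on a coset of a linear code. Its coordinates are centered and uncorrelated exactly when the dual code has no word of weight one or two. So $F$ is a code mixture.

**(b)** It suffices to treat one coset, with its coordinates rescaled arbitrarily. Fix a point $x$ in it. Then $Y=x\circ\zeta$, where $\zeta$ is uniform on the code, and
$$\varphi_g(x)_b=x_b\,\mathbb E\Big[g\Big(\sum_ax_a^2\zeta_a\Big)\zeta_b\Big].$$
The squares $x_a^2$ do not depend on the chosen point. Hence $\varphi_g(x)=M_gx$ with $M_g$ diagonal, and the law is balanced. Theorem 2(a) gives the stated deficit. ∎
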